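\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\B}[1]{[\![#1]\!]}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\ball}{\mathcal B}

\begin{document}
\pagestyle{headings}

\title{Lifetime of the Gaussian non-retrieval state for sequence processing neural networks at small loading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
According to statistical neurodynamics, a sequence processing network that receives no cue stays in a non-retrieval state with Gaussian crosstalk noise. We prove that this state can end by itself. Consider the fully connected network of $N$ neurons at temperature $0<T<1$, storing $P$ patterns with $N^\delta\le P\le N^{1/2-\delta}$. From a random state it stays Gaussian for $(1+o(1))P/(4b\ln P)$ steps, with $b$ explicit, and then locks onto the stored sequence. Close to the critical temperature, at $1/T=1+(\ln N)^{-A}$ with $A$ large, we prove that the exponent $1/2$ is sharp: for $N^{1/2+\delta}\le P\le N^{1-\delta}$ the Gaussian state outlives every power of $N$.
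\end{abstract}

\section{Introduction}

Asymmetric Hebbian couplings let a network replay a sequence of patterns \cite{SK}. The dynamics of this model has been solved by the generating functional method \cite{DCS,Th} and by statistical neurodynamics \cite{KO,ZC}, and recently for higher order couplings \cite{MSM}. A central conclusion of Kawamura and Okada \cite{KO} and of Zhang and Chen \cite{ZC} is that the crosstalk noise remains Gaussian when retrieval fails. Both papers support it by measuring the third and fourth cumulants. In the resulting equations, a network with zero overlap has zero overlap for ever.

These theories send $N$ to infinity at a fixed time. So do the classical overlap equations for $P\ll\sqrt N$ \cite{Co}. They cannot tell whether failure of retrieval is permanent in a large finite network. Rigorous theories for a growing number of steps exist for message passing with Gaussian matrices \cite{LW}, but the effect studied here comes from the patterns being non-Gaussian.

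We show that the fourth cumulant, although it is only of order $1/P$, destroys the Gaussian state when $N^\delta\le P\le N^{1/2-\delta}$. At every temperature $0<T<1$ the fully connected network then finds the sequence with no cue, at a time which we determine to leading order. At $1/T=1+(\ln N)^{-A}$, with $A$ large, we also prove the converse for $N^{1/2+\delta}\le P\le N^{1-\delta}$. At these temperatures $P=N^{1/2+o(1)}$ is therefore a second capacity of the network, the capacity for spontaneous retrieval. We do not prove the converse at a fixed temperature.

The difficulty is that the drift caused by the cumulant has norm $1/P$, while the frozen crosstalk has norm $\sqrt{P/N}$. The latter is larger as soon as $P\gg N^{1/3}$, and the state depends on it. A similar competition occurs in online gradient descent \cite{BGJ}, where every step uses fresh data. Here we show that the cyclic shift in the couplings makes the same patterns act as fresh ones. The scale $\sqrt N$ is also known as the limit of spectral methods for finding one binary vector planted in a random subspace \cite{MW}. Our proof borrows the dyadic summation of Young integration \cite{Yo,Gu} and the martingale embedding of Eldan, Mikulincer and Zhai \cite{EMZ}.

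Section \ref{sec2} defines the model and states the theorems. Section \ref{sec3} separates the dynamics into drift, frozen noise and thermal noise, and Section \ref{sec4} compares two trajectories. Sections \ref{sec5} and \ref{sec6} prove the theorems. Section \ref{sec7} relates them to the order parameter equations.

\section{Model definition \label{sec2}}

We use the model of \cite{DCS}, which is the case $c=1$ of \cite{ZC}. The pattern components $\xi_i^\mu$, with $1\le i\le N$ and $\mu\in\mathbb Z/P\mathbb Z$, are independent uniform signs. With $F(x)=\tanh\beta x$ and $\beta=1/T$, the spins are updated synchronously and independently by
\begin{gather*}
\mathbf{Prob}[S_i(t+1)=\pm1]=\tfrac12[1\pm F(h_i(t))],\\
h_i(t)=\sum_\mu\xi_i^{\mu+1}m^\mu(t),\qquad m^\mu(t)=\frac1N\sum_{j=1}^N\xi_j^\mu S_j(t).
\end{gather*}
The state $S(0)$ is uniform and independent of the patterns. We fix $\delta\in(0,1/4)$, $A>0$, $B>1$ and $D\ge1$, and assume throughout that
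\begin{equation}\label{H}
N^\delta\le P\le N^{1-\delta},\qquad 1+(\ln N)^{-A}\le\beta\le B .
\end{equation}
Every fixed $\beta>1$ is allowed. For a standard Gaussian $z$, define positive numbers $\sigma,b,m_*$ by
\[
\E F'(\sigma z)=1,\qquad b=-\frac{\sigma^2}{3}\E F'''(\sigma z),\qquad m_*=F(m_*).
\]
Each of $\sigma^2$, $b$ and $m_*^2$ is comparable to $\beta-1$, and $\sigma<1$. Put
\[
t_0=\lceil\sigma^{-2}\ln^2N\rceil,\qquad t_*=\frac{P}{4b\ln P}.
\]

The network is in the \emph{Gaussian state} at time $t$ if
\[
\max_\mu|m^\mu(t)|\le N^{-\delta/12},\qquad \bigl|\,\|m(t)\|-\sigma\bigr|\le N^{-\delta/12}.
\]
The empirical law of the fields $h_i(t)/\sigma$ is then asymptotically standard normal. This follows from the Berry--Esseen theorem and the uniform law of large numbers for half-spaces. The network \emph{retrieves} with phase $\nu$ and sign $s$ at time $t$ if
\[
(m^{\nu+t}(t)-sm_*)^2+\sum_{\mu\ne\nu+t}m^\mu(t)^2\le N^{-\delta/6}.
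\]

\begin{theorem}\label{th1}
Assume (\ref{H}) and $P\le N^{1/2-\delta}$, and fix $a>0$. With probability tending to one, the network is in the Gaussian state for all $t_0\le t\le(1-a)t_*$, and it retrieves, with one fixed phase and sign, for all $(1+a)t_*\le t\le N^D$.
\end{theorem}

\begin{theorem}\label{th2}
There is an absolute constant $A_0$ with the following property. Let $\beta=1+(\ln N)^{-A}$ with $A\ge A_0$, and let $N^{1/2+\delta}\le P\le N^{1-\delta}$. With probability tending to one, the network is in the Gaussian state for all $t_0\le t\le N^D$.
\end{theorem}

\section{Statistical Neurodynamics in the moving frame \label{sec3}}

Put $\eps=\sqrt{P/N}$. Constants $c,C>0$ depend only on $\delta,B,D$. We write $X\lesssim Y$, or $X=\tO(Y)$, if $|X|\le C(\ln N)^kY$ with an \emph{absolute} exponent $k$. We write $X\prec Y$ if $k$ may depend on $A$, so that $1/\sigma\prec1$. The distinction matters for Theorem \ref{th2}. The symbol $\|\cdot\|$ is the Euclidean or operator norm. All times are at most $N^D$. An event is \emph{overwhelming} if it fails with probability smaller than every power of $N$. Once such an event is established, we work on it.

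We use four standard tools.
\begin{enumerate}
\item[(T1)] Take $N$ independent copies of a centered variable with variance at most $V$ and subexponential norm at most $K$. For $s\ge1$, their average has modulus at most $C(\sqrt{Vs/N}+Ks\ln N/N)$ with probability at least $1-4e^{-s}$ \cite{Ad}.
\item[(T2)] Take independent centered symmetric $P\times P$ matrices with $\|X_i\|\le K$ and $\|\sum\E X_i^2\|\le V$. Then $\|\sum X_i\|\le C(\sqrt{Vs}+Ks)$ with probability at least $1-2Pe^{-s}$ \cite{Tr}.
\item[(T3)] For $p\ge2$, the $L^p$ norm of a Hilbert space martingale started at $0$ is at most $Cp$ times the sum of the $L^p$ norms of its largest jump and of the square root of its predictable variation \cite{Pi}.
\item[(T4)] A standard Gaussian vector is within distance $s$ of any given set of measure at least $1/2$, with probability at least $1-e^{-s^2/2}$. The singular values of a standard Gaussian $P\times L$ matrix, $L\le P$, are within $\sqrt L+s$ of $\sqrt P$, with probability at least $1-2e^{-s^2/2}$ \cite{DS}.
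\end{enumerate}

Define vectors of $\mathbb R^P$ by $v_{t,\nu}=m^{\nu+t}(t)/\sigma$ and $\zeta_{i,t}=(\xi_i^{\nu+t+1})_\nu$. Let $f(x)=F(\sigma x)/\sigma$, and let $\zeta$ be uniform on $\{\pm1\}^P$. The dynamics is exactly
\begin{equation}\label{dyn}
v_{t+1}=g(v_t)+\eta_t(v_t)+\theta_t,\qquad v_{-1}=0,
\end{equation}
where the drift, the frozen noise and the thermal noise are
\begin{gather*}
g(v)=\E\,\zeta f(\zeta\cdot v),\qquad \eta_t(v)=\frac1N\sum_i\zeta_{i,t}f(\zeta_{i,t}\cdot v)-g(v),\\
\theta_t=\frac1{\sigma N}\sum_i\zeta_{i,t}\,[S_i(t+1)-F(h_i(t))],\qquad h_i(-1)=0 .
\end{gather*}

\subsubsection*{The drift.}
Put
\[
U(v)=\E f'(\zeta\cdot v),\qquad \psi(v)=g(v)-U(v)v,\qquad \bar U(r)=\E f'(rz).
\]
We have $0<f'\le\beta$, $|f''(x)|\le C\sigma^2|x|$, and $f^{(j)}=O(\sigma^2)$ for each $j\ge3$. Also $f''\le0$ on $[0,\infty)$, with $f''(x)\le-c\sigma^2x$ on bounded intervals. Thus $\bar U(1)=1$, and $-\bar U'(r)$ is comparable to $\sigma^2r$ for bounded $r$. The map $\varphi(r)=r\bar U(r)=\E zf(rz)$ is increasing. Hence
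\begin{equation}\label{phi}
|\varphi(r)-1|\le(1-c\sigma^2)|r-1|\ \text{ on }[c,C],\qquad 0\le\varphi'\le1-c\sigma^2\ \text{ near }1 .
\end{equation}

\begin{lemma}\label{drift}
Let $\|v\|\le C$, $h=\|v\|_\infty^2$ and $k(v)=U(v)-\bar U(\|v\|)$. Then:
\begin{enumerate}
\item[(a)] $c\le U\le\beta$, \ $|U-\beta|+\|Dg-\beta\mathbf 1\|\le C\sigma^2\|v\|^2$, \ $\|\nabla U\|+\|D^2U\|\le C\sigma^2$, and $|k|+\|\nabla k\|\le Ch$.
\item[(b)] $\psi_\nu(v)=b(v)v_\nu^3+O(\sigma^2|v_\nu|^5)$, where $|b(v)-b|\le C\sigma^2(|\|v\|-1|+h)$. Also $\|D\psi\|\le C\sigma^2h$.
\item[(c)] $\|Dg\|\le U+Ch$, and $\max(c,\beta-C\sigma^2\|v\|^2)\|v\|\le\|g(v)\|\le f(\|v\|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H=\zeta\cdot v$ and $H_\nu=H-\zeta_\nu v_\nu$. Averaging over $\zeta_\nu$ and using the error formula of the trapezoid rule,
\begin{equation}\label{trap}
\psi_\nu(v)=-\frac14\int_{-v_\nu}^{v_\nu}(v_\nu^2-s^2)\,\E f'''(H_\nu+s)\,ds .
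\end{equation}
The expectation is even in $s$. This gives the expansion in (b), with $b(v)=-\E f'''(H)/3$. The diagonal of $D\psi$ is $O(\sigma^2h)$. By Bessel's inequality the rest of row $\nu$ has norm $O(\sigma^2|v_\nu|^3)$, which bounds $D\psi$.

Replacing the signs by Gaussians one at a time changes $\E\phi(H)$ by at most $Ch\sup|\phi''''|$. This bounds $k$ and $b(v)-b$. Formula (\ref{trap}) with $f''$ in place of $f$ gives $\nabla U=v\,\E f'''(H)+O(h)$, which bounds $\nabla k$. The rest of (a) follows from the bounds on $f$.

The matrix $Dg=U\mathbf 1+v\nabla U^\top+D\psi$ is positive semidefinite and $\bar U'\le0$, so $\|Dg\|\le U+Ch$. The lower bound on $\|g\|$ comes from $v\cdot g(v)=\E Hf(H)$. Finally $\|g\|^2\le\E f(H)^2\le f(\|v\|)^2$, because $f(\sqrt x)^2$ is concave. \qed
\end{proof}

\subsubsection*{The frozen noise.}
Let $(\Pi v)_\mu=v_{\mu-1}$, and let $\hat v$ be the unnormalized discrete Fourier transform. For $\ell\le P$ define
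\begin{equation}\label{flat}
|v|_\ell=\sup_{\|a\|=1}\Bigl\|\sum_{t=0}^{\ell-1}a_t\Pi^tv\Bigr\|\le\min(\|\hat v\|_\infty,\sqrt\ell\,\|v\|).
\end{equation}
For an interval $I$ of times put $\eta_I=\sum_{t\in I}\eta_t$. The next lemma gives square root cancellation in this sum. It is uniform in $v$, so it applies to states that depend on the patterns.

\begin{lemma}\label{avg}
The following is overwhelming. Let $|I|=\ell\le\min(P,C\eps^{-2})$. Let $v,v'$ have norm at most $C$, and let $|v|_\ell,|v'|_\ell\le K=\sigma^{-2}\ln^3N$. Then
\[
\|D\eta_I(v)\|\lesssim\eps\sqrt\ell,\qquad
\|D\eta_I(v)-D\eta_I(v')\|\lesssim\sigma^2K\eps\sqrt\ell\,\|v-v'\|+\eps^2\ell .
\]
For $\ell=1$ the factor $K$ can be omitted. Also $\|\eta_I(v)\|\lesssim\eps\sqrt\ell\,\|v\|$.
\end{lemma}

\begin{proof}
Let $M_i=\sum_{t\in I}\zeta_{i,t}\zeta_{i,t}^\top$ and $\Lambda=N^{-1}\sum_i(M_i-\ell\mathbf 1)$, so that $D\eta_I(0)=\beta\Lambda$. By Hoeffding's inequality, $\|M_i\|\le\|\hat\xi_i\|_\infty^2\le P\ln^2N$ is overwhelming. After truncation at this level $\E M_i^2\le\ell P\ln^2N\cdot\mathbf 1$, and (T2) gives $\|\Lambda\|\lesssim\eps\sqrt\ell$. Since $\eta_I(0)=0$, it remains to prove the bound on the difference.

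Fix $v$ and unit vectors $d,w$. Write $(X_1,X_2,X_3)=(\zeta\cdot v,\zeta\cdot d,\zeta\cdot w)$. Let $\Psi$ be a smooth function of these variables with polynomially bounded derivatives, and let $\Psi_t$ be its value at $\zeta=\zeta_{1,t}$. Put
\[
n(\Psi)=\sup_{\vartheta\in\mathbb R}\ \ell^{-1/2}\Bigl\|\sum_{t\in I}e^{i\vartheta t}\Psi_t\Bigr\|_{L^2}.
\]
We claim that
\begin{equation}\label{rec}
n(\Psi-\E\Psi)\le C(1+|v|_\ell)+n(\partial_2\Psi)+n(\partial_3\Psi).
\end{equation}
By the Poincar\'e inequality on the cube, a variance is at most the expected sum of the squared discrete derivatives. With $\nu=\mu-t-1$, the derivative of $\Psi_t$ in $\xi_1^\mu$ is
\[
v_\nu\partial_1\Psi_t+d_\nu\partial_2\Psi_t+w_\nu\partial_3\Psi_t+O_{L^2}(v_\nu^2+d_\nu^2+w_\nu^2).
\]
Multiply by $e^{i\vartheta t}$ and sum over $t$. Each of the four terms becomes a convolution in $\mu$. In mean square norm, the first is at most $C|v|_\ell\sqrt\ell$ by (\ref{flat}). The second and third are at most $n(\partial_2\Psi)\sqrt\ell$ and $n(\partial_3\Psi)\sqrt\ell$ by Parseval's identity. The fourth is at most $C\sqrt\ell$ by Young's inequality. This proves (\ref{rec}).

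Now put $G_v=(f'(X_1)-U(v))X_3^2-2(\nabla U(v)\cdot w)X_1X_3$. Then
\[
w^\top D\eta_I(v)w=\frac1N\sum_{i}\sum_{t\in I}[G_v(\zeta_{i,t})-\E G_v]+U\,w^\top\Lambda w+2(\nabla U\cdot w)\,v^\top\Lambda w .
\]
The last two terms are $C\sigma^2\|\Lambda\|$-Lipschitz in $v$. The derivative of $G_v$ in the direction $d$ is
\[
\sigma^2\Psi:=(f''(X_1)X_2-\nabla U\cdot d)X_3^2-2(\nabla U\cdot w)X_2X_3-2(d^\top D^2U\,w)X_1X_3 .
\]
The polynomial bounds on $\Psi$ and its derivatives are uniform in $\sigma$. Its derivatives in $(X_2,X_3)$ of orders one and three are odd in $\zeta$, so they have mean zero. Those of order two have mean zero because $\nabla U=\E\,\zeta f''(X_1)$. Those of order four vanish. Iterating (\ref{rec}) gives $n(\Psi-\E\Psi)\le C(1+|v|_\ell)$.

Integrate along the segment from $v'$ to $v$. The variable $\sum_{t\in I}(G_v-G_{v'})(\zeta_{1,t})$ then has variance at most $C\sigma^4K^2\ell\|v-v'\|^2$, with $K=C$ if $\ell=1$. Its subexponential norm is at most $C\ell$. Apply (T1) with $s=CP\ln N$, and take a union bound over the intervals and over $N^{-10}$-nets of $(v,v',w)$. All functions involved are $N^5$-Lipschitz, so the bound extends from the nets. \qed
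\end{proof}

\subsubsection*{The thermal noise.}
Put $\bar u_t=\beta$ for $t<t_0$ and $\bar u_t=1$ afterwards. Let
\[
d_t=\eps+P^{-1/2}\|Dg(v_t)+D\eta_t(v_t)-\bar u_t\mathbf 1\|_{HS}.
\]

\begin{lemma}\label{couple}
On an enlarged space there are independent standard Gaussian vectors $\gamma_t\in\mathbb R^P$, independent of the patterns, with the following property. Put $\theta_t^\circ=(\bar u_t/\beta\sigma^2N)^{1/2}\gamma_t$. For any given predictable weights $q_t\in[c,C]$, it is overwhelming that, for all intervals $I$,
\begin{equation}\label{coup}
\Bigl\|\sum_{t\in I}q_t(\theta_t-\theta_t^\circ)\Bigr\|\lesssim\frac\eps\sigma\sqrt{|I|}\,\max_{t\in I}d_t .
\end{equation}
\end{lemma}

\begin{proof}
Condition on the patterns and the past. Realize $S_i(t+1)=M_i(\infty)$ by independent diffusions $dM_i=(1-M_i^2)^{1/2}dB_i$, started at $F(h_i(t))$ and absorbed at $\pm1$. Then $\E[1-M_i(s)^2]=e^{-s}F'(h_i(t))/\beta$. Put
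\[
V(s)=N^{-1}\sum_i(1-M_i(s)^2)\zeta_{i,t}\zeta_{i,t}^\top ,\qquad\text{so that}\quad \E V(s)=e^{-s}(Dg+D\eta_t)(v_t)/\beta .
\]
There is a Brownian motion $W$ in $\mathbb R^P$ with $\sigma\sqrt N\theta_t=\int_0^\infty V^{1/2}dW$. Define $\sigma\sqrt N\theta_t^\circ=\int_0^\infty a\,dW$, where $a(s)^2=\bar u_te^{-s}/\beta$.

Take $p=\ln^2N$. By (T3), the $L^p$ norm of $\|V-\E V\|_{HS}$ is $\tO(P\sqrt{e^{-s}/N}+P/N)$. For $s\le\ln N$ we use
\[
\|V^{1/2}-a\mathbf 1\|_{HS}\le a^{-1}\|V-a^2\mathbf 1\|_{HS},
\]
which is $\tO(\sqrt P\,d_t)$ in $L^p$. For $s>\ln N$ the square of the left side is at most $\mathrm{tr}\,V+Pa^2$. The $L^p$ norm of this is $\tO(P/N)$ by (T3), and is also at most $CPe^{-s/p}$. Its integral over $s>\ln N$ is therefore $\tO(P/N)$.

By (T3), the martingale difference $\theta_t-\theta_t^\circ$ has conditional $L^p$ norm $\tO(\eps d_t/\sigma)$. Apply (T3) and Markov's inequality to the sum with weights $q_t1_{\{d_t\le2^j\}}$. A union bound over $I$ and $j$ gives (\ref{coup}). \qed
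\end{proof}

The \emph{Gaussian network} is the process
\begin{equation}\label{ref}
v^\circ_{t+1}=U(v^\circ_t)v^\circ_t+p^\circ_t+\eta_t(v^\circ_t)+\theta^\circ_t,\qquad v^\circ_{-1}=0 .
\end{equation}
It has the same patterns as the true network. We take $p_t^\circ=\psi(v_t^\circ)$, except that Section \ref{sec5} replaces $\psi$ by an odd truncated cubic for $t\ge t_0$. The true network obeys the same equation with $p_t=\psi(v_t)$ and noise $\theta_t$.

For fixed patterns, $v_t^\circ$ is an odd function of $\gamma=(\gamma_t)_t$. Let $\ball$ be the ball of radius $\ln N$ around the realized $\gamma$. We run (\ref{ref}) at every point of $\ball$. If $X$ is a real odd function of $\gamma$, then by (T4) it is overwhelming that $\ball$ meets both $\{X\le0\}$ and $\{X\ge0\}$. In that case
\begin{equation}\label{odd}
\sup\nolimits_\ball|X|\le\mathrm{osc}_\ball\,X ,
\end{equation}
where $\mathrm{osc}$ denotes the diameter of the range. We apply this to the components of vectors in the standard basis and in the real Fourier basis. It turns Euclidean stability into control of every coordinate.

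By (T4) we also have, throughout $\ball$ and for all scalars $a_t$,
\begin{equation}\label{orth}
\Bigl\|\sum_{t\in I}a_t\theta^\circ_t\Bigr\|\le C\frac\eps\sigma\Bigl(\sum_{t\in I}a_t^2\Bigr)^{1/2}\qquad(|I|\le P).
\end{equation}
So the two noises are $\tO(\eps/\sigma)$ at each step. Lemma \ref{drift}(c) then keeps $r_t=\|v_t\|$ below $2m_*/\sigma\le C$ whenever the drift is $g$. By Lemma \ref{drift}(a,b), in either network,
\begin{equation}\label{rad}
|r_{t+1}-\varphi(r_t)|\lesssim(\eps+\|v_t\|_\infty^2)/\sigma .
\end{equation}

\subsubsection*{The first $t_0$ steps.}
Put $\Gamma=\sum_{s=-1}^{t_0-1}\beta^{-s-1}\gamma_s$.

\begin{lemma}\label{init}
The following is overwhelming. For the true network, and for the Gaussian network at every point of $\ball$, we have $\|v_t\|_\infty\prec\eps+P^{-1/2}$ for $t\le t_0$, and $r_t\ge c$ for $t_0/2\le t\le t_0$. Moreover
\[
\Bigl\|v_{t_0}-\frac\Gamma{\|\Gamma\|}\Bigr\|\prec\eps+\frac1P,\qquad
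\|v_{t_0}-v^\circ_{t_0}\|\lesssim\frac\eps\sigma,\qquad
\mathrm{osc}_\ball\,v^\circ_{t_0}\le\frac{C\ln N}{\sqrt P}.
\]
\end{lemma}

\begin{proof}
Let $a_0=1$, $a_{t+1}=a_t/U(v_t)$ and $w_t=a_tv_t$. Then
\[
w_{t+1}=w_t+a_{t+1}(\theta_t+\eta_t(v_t)+\psi(v_t)).
\]
We compare $w_t$ with the Gaussian vector $\bar w_t=\sum_{s<t}\beta^{-s-1}\theta^\circ_s$. Throughout $\ball$, the norm of $\bar w_t$ is comparable to $(\eps/\sigma)\min(\sqrt{t+1},1/\sigma)$, and $\|\bar w_t\|_\infty\lesssim\|\bar w_t\|/\sqrt P$.

Suppose that $E=\max_{s\le t}\|w_s-\bar w_s\|/\eps$ is at most $N^{-\delta/4}$. Then $\|v_s\|_\infty^2\prec1/P+E^2$. By Lemma \ref{drift}(a), $0\le a_{s+1}-a_s/\beta\le C\sigma^2\|w_s\|$, whence
\begin{equation}\label{gain}
0\le a_{s+1}-\beta^{-s-1}\le C\eps/\sigma^2 .
\end{equation}
Also $d_s\lesssim\eps+\sigma^2\|v_s\|^2$, so (\ref{coup}) gives
\begin{equation}\label{early}
a_{s+1}\|\theta_s-\theta_s^\circ\|\lesssim(\eps/\sigma)(\eps+\sigma^2\|w_s\|)\lesssim\eps^2/\sigma .
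\end{equation}
Summing, $\|w_{t+1}-\bar w_{t+1}\|/\eps\prec\eps+1/P+E^2$. By induction $E\prec\eps+1/P$ up to time $t_0$. For $t\ge t_0/2$, (\ref{gain}) gives $r_t=\|w_t\|/a_t\ge c$. Together with (\ref{phi}) and (\ref{rad}), this proves all but the last two claims.

Take two of these trajectories. By Lemmas \ref{drift}(c) and \ref{avg}, one step multiplies their distance by at most $U(v_t)+N^{-c}$, as long as this distance is polynomially small. By induction,
\[
\|v_t-v'_t\|\le\frac2{a_t}\sum_{s<t}a_{s+1}\|\theta_s-\theta'_s\| .
\]
Here $1/a_t\prec1/\eps$ and $1/a_{t_0}\le C\sigma^2/\eps$. For the true and Gaussian networks, insert (\ref{early}). For two points of $\ball$, use Cauchy--Schwarz with $\sum a_s^2\le C/\sigma^2$ and $\sum\|\theta_s-\theta'_s\|^2\le4\ln^2N/(\sigma^2N)$. \qed
\end{proof}

\section{Comparison of two trajectories \label{sec4}}

Let $x_0,\dots,x_L$ be a path. Extend it as a constant to the next power of two. For a dyadic interval $J$, let $x_J$ be the increment over $J$, and define
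\[
\B x=\max_t\|x_t\|+\sum_J(|J|/L)^{1/2}\|x_J\| .
\]
This norm is at most $C(\|x_0\|+\sum_t\|x_{t+1}-x_t\|)$. If $\|x_I\|^2\le\sum_{t\in I}a_t^2$ for all intervals $I$, then $\B x\lesssim\|x_0\|+\|a\|$ by Cauchy--Schwarz. A sum inside $\B\cdot$ stands for the path of its partial sums. For primed and unprimed objects we write $\Delta x=x-x'$.

\begin{lemma}\label{sew}
Let $H_0,\dots,H_{L-1}$ be vector fields on a convex set, and let $\eps^2L\le C$. Suppose that, for all intervals $I$, the sum $H_I$ satisfies
\[
\|H_I\|+\|DH_I\|\lesssim\eps\sqrt{|I|},\qquad\|DH_I(x)-DH_I(x')\|\lesssim\eps\sqrt{|I|}\,\|x-x'\|+\eps^2|I| .
\]
Then, for paths that stay in this set before time $L$,
\begin{align*}
\B{\textstyle\sum H_s(x_s)}&\lesssim\eps\sqrt L\,(1+\B x),\\
\B{\textstyle\sum(H_s(x_s)-H_s(x'_s))}&\lesssim\eps\sqrt L\,(1+\B x+\B{x'})\B{\Delta x}.
\end{align*}
\end{lemma}

\begin{proof}
Set $H_s=0$ for $s\ge L$. Let $x(J)$ be the value of the path at the left end of $J$, and let $J_-,J_+$ be the two halves of $J$. For a dyadic interval $I$,
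\[
\sum_{s\in I}H_s(x_s)=H_I(x(I))+\sum_{J\subseteq I,\ |J|\ge2}\bigl[H_{J_+}(x(J_+))-H_{J_+}(x(J_-))\bigr].
\]
Each bracket is $\tO(\eps\sqrt{|J|}\,\|x_{J_-}\|)$. The sum of all these bounds is $\tO(\eps\sqrt L\B x)$. The first term is $\tO(\eps\sqrt{|I|})$. Sum over the intervals $I$ of each of the $O(\ln L)$ scales, and over the binary decomposition of $[0,t)$. This gives the first claim.

By the mean value theorem, the difference of the brackets for $x$ and $x'$ is
\[
\lesssim\eps\sqrt{|J|}\,\|(\Delta x)_{J_-}\|+\Bigl(\eps\sqrt{|J|}\,(\|x_{J_-}\|+\|x'_{J_-}\|)+\eps^2|J|\Bigr)\max_t\|\Delta x_t\| .
\]
The same summation gives the second claim. \qed
\end{proof}

Consider a block of $L$ steps starting at or after $t_0$, and label its times $0,\dots,L$. A \emph{trajectory} means the true network, or the Gaussian network at a point of $\ball$. We remove the factor $U$ by rescaling. Starting from a positive multiple $y_0$ of $v_0$, put
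\begin{equation}\label{y}
q_t=\frac{\|y_t\|}{r_tU(v_t)},\qquad y_{t+1}=q_tv_{t+1}=y_t+q_t\bigl(p_t+\eta_t(v_t)+\theta_t\bigr).
\end{equation}
Let $\eps\le e\le N^{-c}$ and $L\le\min(P,C\sigma^2/\eps^2)$. Define
\[
\lambda=\eps\sqrt L+\eps eL/\sigma+\eps/\sigma^3 .
\]
A trajectory is \emph{admissible} on the block if $\|v_t\|_\infty^2\le e$ at all times before the end of the block, including earlier blocks, and if for $0\le t<L$
\[
\sigma^2|v_t|_L\le\ln^2N,\qquad c\le\|y_t\|\le C,\qquad\sum_{s<L}\|p_s\|\le C .
\]
In this case (\ref{phi}), (\ref{rad}) and Lemmas \ref{drift}, \ref{avg} and \ref{init} give
\begin{equation}\label{r}
|r_t-1|\lesssim e/\sigma^3,\qquad|U(v_t)-1|\lesssim e/\sigma,\qquad d_t\lesssim e/\sigma+P^{-1/2}.
\end{equation}
Admissibility concerns only times before $L$, while the conclusions below include time $L$. We may therefore use them inductively on initial parts of a block.

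\begin{proposition}\label{comp}
Suppose that $\lambda\le(\ln N)^{-k_0}$ for a sufficiently large absolute $k_0$. An admissible trajectory satisfies
\begin{equation}\label{one}
y_t=y_0+\sum_{s<t}\|y_s\|\theta^\circ_s+\sum_{s<t}q_sp_s+\tO(\lambda).
\end{equation}
Take two admissible trajectories, of which the unprimed one is Gaussian. Put
\[
\Xi_t=\sum_{s<t}q'_s\Delta\theta_s,\qquad\omega=|\Delta r_0|+\Bigl(\sum_{s<L}\|\Delta\theta_s+\Delta p_s\|^2\Bigr)^{1/2}.
\]
Then
\begin{equation}\label{two}
\begin{gathered}
\Delta y_t=\Delta y_0+\sum_{s<t}(\Delta\|y_s\|)\,\theta_s+\sum_{s<t}\Delta(q_sp_s)+\Xi_t+E_t,\\
\B E\lesssim\lambda(\B{\Delta y}+\omega),
\end{gathered}
\end{equation}
and
\begin{equation}\label{rl2}
\Bigl(\sum_{t<L}|\Delta r_t|^2\Bigr)^{1/2}\lesssim\sigma^{-2}\Bigl(\omega+\frac e\sigma\sqrt L\max_t\|\Delta y_t\|\Bigr).
\end{equation}
If also $\|\Delta p_t\|\le Ce\|\Delta v_t\|$, then
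\begin{equation}\label{rsup}
|\Delta r_t|\le(1-c\sigma^2)^t|\Delta r_0|+o(1)\max_{s<t}\|\Delta y_s\|+C\sigma^{-2}\max_{s<t}\|\Delta\theta_s\| .
\end{equation}
\end{proposition}

\begin{proof}
Write $v_t=r_tx_t$. Then $r_{t+1}=\|s x_t+n\|$, where $s=\varphi(r_t)+r_tk(v_t)$ and $n=p_t+\eta_t(v_t)+\theta_t=\tO(e/\sigma)$. This norm is $1$-Lipschitz in $s$ and in $n$. It is $C\|n\|$-Lipschitz in the unit vector $x_t$, as one sees by expanding its square. Therefore
\[
|\Delta r_{t+1}|\le(1-c\sigma^2)|\Delta r_t|+\tO(e/\sigma)\|\Delta y_t\|+\|\Delta\theta_t+\Delta p_t\| .
\]
This gives (\ref{rl2}) and (\ref{rsup}).

Next write $q_t\eta_t(v_t)=H_t(y_t)+R_t$, where $H_t(y)=\|y\|\eta_t(y/\|y\|)$ and
\[
R_t=\|y_t\|\Bigl[\frac1U\Bigl(\frac{\eta_t(r_tx_t)}{r_t}-\eta_t(x_t)\Bigr)+\Bigl(\frac1U-1\Bigr)\eta_t(x_t)\Bigr].
\]
By Lemma \ref{avg} with $\ell=1$, the function $\eta_t(rx)/r-\eta_t(x)$ has derivative $\tO(\sigma^2\eps|r-1|+\eps^2)$ in $x$ and $\tO(\sigma^2\eps)$ in $r$. Also $|\Delta U|\le C\sigma^2|\Delta r|+Ce\|\Delta y\|$. With (\ref{r}) we obtain
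\[
\|R_t\|\lesssim\eps e/\sigma,\qquad\|\Delta R_t\|\lesssim(\eps e/\sigma)\|\Delta y_t\|+\sigma^2\eps|\Delta r_t| .
\]
Hence $\sum\|R_t\|\lesssim\lambda$, and by (\ref{rl2}) $\sum\|\Delta R_t\|\lesssim\lambda(\B{\Delta y}+\omega)$.

In the definition of $H_t$, replace $\|y\|$ by a smooth positive function on a small ball which the paths do not enter. By Lemma \ref{avg}, the fields $H_t$ then satisfy the hypotheses of Lemma \ref{sew} on the convex set $\{\|y\|\le C,\ \sigma^2|y|_L\le C\ln^2N\}$. By (\ref{coup}) and (\ref{orth}), $\B{\sum q_s(p_s+\theta_s)}\lesssim1$. So $\B y\lesssim1+\lambda\B y$, and $\B y\lesssim1$. Lemma \ref{sew} now gives
\[
\B{\textstyle\sum q_s\eta_s(v_s)}\lesssim\lambda,\qquad\B{\textstyle\sum\Delta(q_s\eta_s(v_s))}\lesssim\lambda(\B{\Delta y}+\omega).
\]

Finally, $|q_s-\|y_s\||\lesssim e/\sigma^3$. Thus (\ref{one}) follows from (\ref{coup}), (\ref{orth}) and (\ref{r}). For (\ref{two}) use $\Delta(q_s\theta_s)=(\Delta q_s)\theta_s+q'_s\Delta\theta_s$ and
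\[
\bigl|\Delta q_s-\Delta\|y_s\|\bigr|\lesssim(e/\sigma^3)\|\Delta y_s\|+|\Delta r_s| .
\]
By (\ref{orth}) and (\ref{rl2}), this error contributes $\tO(\eps e\sigma^{-4}\sqrt L\B{\Delta y}+\eps\omega/\sigma^3)$ to $\B E$, which is within the stated bound. \qed
\end{proof}

\section{Spontaneous retrieval \label{sec5}}

We prove Theorem \ref{th1}. Here $\eps\le N^{-\delta}P^{-1/2}$. Since $t_0=o(t_*)$, we may count time from $t_0$. Start (\ref{y}) at $y_0=v_0/r_0$, and put
\[
Z_t=\sum_{s<t}q_s(\eta_s(v_s)+\theta_s),\qquad\text{so that}\quad y_t=y_0+\sum_{s<t}q_sp_s+Z_t .
\]
Our aim is to show that every coordinate of $Z_t$ is much smaller than $P^{-1/2}$.

All blocks in this section have $L\le P$ and $e\prec\eps+1/L$. Thus $\lambda\prec\eps\sqrt L\le N^{-\delta}$. In (\ref{two}), the sum containing $\Delta\|y_s\|$ has norm $\prec\eps\sqrt L\B{\Delta y}$ by (\ref{orth}). After absorbing the multiples of $\B{\Delta y}$, we find that the change of $\Delta Z$ over any initial part of a block is
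\begin{equation}\label{star}
\prec\eps\sqrt L\Bigl(\|\Delta y_{\rm start}\|+\sum\|\Delta(q_sp_s)\|+\omega\Bigr)+\B\Xi .
\end{equation}

\subsubsection*{Step 1: a Gaussian network with truncated drift.}
Let $h_0=M\ln P/P$, where $M=M(\delta)$ is fixed in Step 2. In (\ref{ref}) take $p_t^\circ=\chi(v_t^\circ)$, with
\[
\chi(v)_\nu=bv_\nu\min(v_\nu^2,h_0).
\]
This map is $3bh_0$-Lipschitz, and $bh_0t_*=M/4$. We claim that for $t\le2t_*$, throughout $\ball$,
\begin{equation}\label{refb}
\|v_t^\circ\|_\infty\le\frac{C\ln N}{\sqrt P},\qquad\|\hat v^\circ_t\|_\infty\le C\ln N,\qquad c\le\|y_t^\circ\|\le C,\qquad\|Z_t^\circ\|_\infty\prec\eps .
\end{equation}
At time $0$ this follows from Lemma \ref{init} and (\ref{odd}). Suppose that it holds before time $t$. Then the trajectories are admissible on blocks of length at most $P$, and the number of blocks is $\prec1$. By (\ref{one}) and (\ref{orth}), $\|Z^\circ_s\|\prec\eps\sqrt P=o(1)$ for $s\le t$. Since $\|q_s^\circ p_s^\circ\|\le2bh_0\|y_s^\circ\|$, the norm of $y_t^\circ$ lies between two constants that depend only on $M$.

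Compare two points of $\ball$, and let $d=\max_{s\le t}(\|\Delta y_s\|+|\Delta r_s|)$. We have $\sum\|\Delta\theta_s\|^2\prec1/N$, so $\B\Xi\prec\eps$. Also
\[
\|\Delta(q_sp_s)\|+\|\Delta p_s\|\le Cbh_0(\|\Delta y_s\|+|\Delta r_s|).
\]
Lemma \ref{init}, (\ref{rsup}), Gronwall's inequality and (\ref{star}) give
\[
d\le C\Bigl(\frac{\ln N}{\sqrt P}+\max_{s\le t}\|\Delta Z_s\|\Bigr),\qquad\max_{s\le t}\|\Delta Z_s\|\prec\eps\sqrt P\,d+\eps .
\]
Hence $d\le C\ln N/\sqrt P$ and $\|\Delta Z_t\|\prec\eps$. Both $v_t^\circ$ and $Z_t^\circ$ are odd in $\gamma$. So (\ref{odd}) proves (\ref{refb}) at time $t$.

\subsubsection*{Step 2: the race between the overlaps.}
The vector $x=\Gamma/\|\Gamma\|$ is uniform on the sphere. Let $\nu_*$ be the index of its largest coordinate in modulus, and write $x_*=x_{\nu_*}$. Put $\kappa=\delta/10$ and $\mathcal T=\{\nu:x_\nu^2\ge(1-\kappa)x_*^2\}$. With probability tending to one,
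\begin{equation}\label{ext}
\begin{gathered}
x_*^2=(2+o(1))\frac{\ln P}P,\qquad x_\nu^{-2}-x_*^{-2}\ge\frac P{\ln^3P}\quad(\nu\ne\nu_*),\\
|\mathcal T|\le P^{2\kappa},\qquad\sum_\nu x_\nu^6\le CP^{-2}.
\end{gathered}
\end{equation}
These are standard facts on Gaussian samples. The second holds because the gap between the two largest of $P$ squared Gaussians has an exponential limit law.

For the true network put $u_t=\max_{s\le t}\|y_s\|_\infty\ge P^{-1/2}$. Let $z_0=N^{-\delta/3}P^{-1/2}$. Let $\tau$ be the first time at which one of the following occurs:
\[
u_t\ge P^{-1/10},\qquad\|Z_t-Z_t^\circ\|>z_0,\qquad\|y_t\|\notin[1/2,2],\qquad t=\lfloor2t_*\rfloor .
\]
One step changes $Z$ and $Z^\circ$ by $\prec\eps$. So (\ref{refb}) gives $\|Z_t\|_\infty\le2z_0$ for $t\le\tau$. By Lemma \ref{init}, $\|y_0-x\|\le z_0$. By (\ref{phi}) and (\ref{rad}), $|r_t-1|\prec\eps+u_t^2$.

Put $Y_t=y_t-Z_t$. By Lemma \ref{drift}(b),
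\[
Y_{t+1,\nu}=Y_{t,\nu}+c_t\,y_{t,\nu}^3(1+O(y_{t,\nu}^2)),\qquad c_t=(1+o(1))\,b\,\|y_t\|^{-2},
\]
where $c_t$ does not depend on $\nu$. Let $K_t=\sum_{s<t}c_s=O(P/\ln P)$. If $|x_\nu|<2P^{-1/2}$, then $|Y_{t,\nu}|\le3P^{-1/2}$ up to time $\tau$. Otherwise $|Y_{t,\nu}|$ increases, and at each step $Y_{t,\nu}^{-2}$ decreases by $2c_t(1+O(N^{-\delta/3}+Y_{t,\nu}^2))$. The sum $\sum c_tY_{t,\nu}^2$ is comparable to the increase of $\ln|Y_{t,\nu}|$, so it is $O(\ln P)$. Therefore
\begin{equation}\label{race}
Y_{t,\nu}^{-2}=x_\nu^{-2}-2K_t+O(PN^{-\delta/3}).
\end{equation}
Taking $\nu=\nu_*$ shows that $2K_t\le x_*^{-2}+O(PN^{-\delta/3})$. With (\ref{ext}), this gives for $t\le\tau$
\begin{equation}\label{losers}
|y_{t,\nu}|\prec P^{-1/2}\quad(\nu\ne\nu_*),\qquad|y_{t,\nu}|\le4\kappa^{-1/2}(|x_\nu|+P^{-1/2})\quad(\nu\notin\mathcal T).
\end{equation}
We fix $M$ so large that the second bound forces $v_{t,\nu}^2\le h_0$ outside $\mathcal T$.

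The part of $y_t-x$ outside $\mathcal T$ has norm $O(K_t/P+\sqrt Pz_0)=o(1)$. The part on $\mathcal T$ is $o(1)$ as well. Thus $\|y_t\|=1+o(1)$ and $K_t=(1+o(1))bt$. Consequently $\tau\le(1+o(1))t_*$, and the last two stopping conditions do not occur.

Finally, $u_t$ is comparable to $|Y_{t,\nu_*}|$, whose inverse square decreases by at least $b$ at each step. So $u_t$ spends $\prec u^{-2}$ steps in any interval $[u,2u)$. In particular $\sum_{s<t}u_s^3\prec u_t$.

\subsubsection*{Step 3: the noise stays small.}
We now exclude the second stopping condition. For $t<\tau$ we have
\[
\|\psi(v_t)-\chi(v_t)\|\prec P^\kappa u_t^3 .
\]
Indeed, each coordinate in $\mathcal T$ is $O(u_t^3)$. Outside $\mathcal T$ the truncation is inactive, and Lemma \ref{drift}(b) with (\ref{ext}) and (\ref{losers}) bounds the norm by $\prec(\eps+u_t^2)/P\prec u_t^3$.

Compare the Gaussian network at the center of $\ball$ with the true one. We have $\|\Delta y_0\|\prec\eps$, $|\Delta r_t|\prec u_t$ and $\|\Delta Z_t\|\le2z_0$. Gronwall's inequality, with rate $Cbh_0$, gives
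\begin{equation}\label{dist}
\|\Delta y_t\|+\sum_{s<t}(\|\Delta(q_sp_s)\|+\|\Delta p_s\|)\prec P^\kappa u_t\qquad(t\le\tau).
\end{equation}
Cut $[0,\tau)$ into $\prec P^{4\kappa}$ blocks, such that on each block $u_t\in[u,2u)$ for some $u\ge P^{-1/2}$, and $L\le u^{-2}P^{-4\kappa}$. This is possible because $4\kappa<1/5$. On such a block $\sqrt L\|\Delta v_t\|=o(1)$. So $|v_t|_L\le C\ln N$ by (\ref{flat}) and (\ref{refb}), and both trajectories are admissible with $e\prec\eps+u^2$.

By (\ref{r}), $d_t\prec u$. Thus (\ref{coup}) gives $\B\Xi+(\sum\|\Delta\theta_s\|^2)^{1/2}\prec\eps\sqrt L\,u$. By (\ref{star}) and (\ref{dist}), each block changes $\Delta Z$ by $\prec\eps$. In total,
\[
\|Z_\tau-Z_\tau^\circ\|\prec\eps P^{4\kappa}\le N^{-4\delta/5}P^{-1/2},
\]
so this norm is smaller than $z_0$.

Hence $\tau$ is the time at which coordinate $\nu_*$ reaches $P^{-1/10}$. Now (\ref{race}) gives $2b\tau=(1+o(1))x_*^{-2}$, that is, $\tau=(1+o(1))t_*$. Before $\tau$ the network is in the Gaussian state.

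\subsubsection*{Step 4: locking onto the sequence.}
From now on we only use that the total noise is $\prec\eps$ at each step. By Lemma \ref{drift}(c), $c\le r_t\le C$ at all later times. Let $u=v_{t,\nu_*}$, which we may take to be positive. Let $w$ be the vector of the other coordinates, and put $\rho_t=w/u$. By (\ref{losers}),
\begin{equation}\label{cone}
\|\rho_t\|_\infty\le P^{-1/10},\qquad\|\rho_t\|\le CP^{1/10}
\end{equation}
at $t=\tau$. These bounds imply $u\ge cP^{-1/10}$. We show that they persist.

Put $\Phi(s)=\E f(s+\zeta\cdot w)$. Then $g_{\nu_*}(v_t)=\Phi(u)\ge cu$, and the other coordinates of $g(v_t)$ are $\Phi'(u)w_\nu+O(|w_\nu|^3)$. Let $\bar\Phi(s)=\E f(X)$, where $X=s+\|w\|z$. As in Lemma \ref{drift}, $|\Phi'-\bar\Phi'|\le C\|w\|_\infty^2\le Cu^2P^{-1/5}$.

For $s\ge0$, the law of $X$ gives at least as much weight to each positive value as to its negative. The function $f''$ is odd and nonpositive on $[0,\infty)$. So for a large constant $R$ and $0\le s\le C$,
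\[
\bar\Phi''(s)\le-c\sigma^2\,\E[X;\,|X|\le R]\le-c\sigma^2s/2 .
\]
It follows that $0\le u\Phi'(u)/\Phi(u)\le1-c\sigma^2u^2$. Since $\eps/u^3\le CP^{-1/5}$, we get
\[
\|\rho_{t+1}\|\le(1-c\sigma^2u^2)\|\rho_t\|+u^2P^{-1/6},
\]
and the same inequality for the maximum norm. So (\ref{cone}) persists, and $\|\rho_t\|\le P^{-1/10}$ for $t\ge\tau+P^{1/4}$.

After that time the leading coordinate is at least $c$ and follows $u\mapsto f(u)$ with an error $\prec P^{-1/10}$. On $[c,C]$, this map reduces the distance to $m_*/\sigma$ by a factor $1-c\sigma^2$. So after $t_0$ more steps the network retrieves with phase $\nu_*$, and it does so up to time $N^D$. Since $P^{1/4}+t_0=o(t_*)$, Theorem \ref{th1} is proved. \qed

\section{Failure of retrieval near the critical temperature \label{sec6}}

We prove Theorem \ref{th2}. Now $P^{-1/2}\le N^{-\delta}\eps$. By taking $A_0$ large, we may assume that every quantity below of size $\tO(\sqrt\sigma)$ is $o(1)$. We use the Gaussian network with $p_t^\circ=\psi(v_t^\circ)$. Cut the times after $t_0$ into blocks of length
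\[
L=\lceil8\sigma^2/\eps^2\rceil=o(P),
\]
and restart (\ref{y}) at $y_0=v_0/r_0$ in each block. With $e=\eps$ we have $\lambda\le C\sigma$.

We prove by induction on $t$ that
\begin{equation}\label{goal}
\mathrm{osc}_\ball\,v_t^\circ\lesssim P^{-1/2},\qquad\|v_t-v_t^\circ\|\lesssim\eps/\sigma .
\end{equation}
At time $t_0$ this is Lemma \ref{init}. By (\ref{odd}), the first bound gives $\|v_t^\circ\|_\infty\lesssim P^{-1/2}$ and $\|\hat v^\circ_t\|_\infty\lesssim1$. Hence all trajectories are within $o(1)$ of each other, and they satisfy
\begin{equation}\label{weak}
\|v_t\|_\infty^2\le\eps^2/\sigma^3,\qquad\sigma^2|v_t|_L\le1 .
\end{equation}
Only these consequences enter the induction step, so the exponents in (\ref{goal}) do not grow. By Lemma \ref{drift}(b), they imply
\begin{equation}\label{cub}
\|p_t\|\le C\sigma/L,\qquad\|\Delta p_t\|\le C(\sigma/L)\|\Delta v_t\| .
\end{equation}

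\subsubsection*{Step 1: thermal noise alone contracts.}
For a unit vector $z_0$, consider the free path $z_{t+1}=z_t+\|z_t\|\theta_t^\circ$. Let $\Theta$ be the $P\times L$ matrix with columns $\theta^\circ_t$. By (T4),
\[
\Theta^\top\Theta=\frac{\eps^2}{\beta\sigma^2}(\mathbf 1+o(1))
\]
throughout $\ball$. At the center of $\ball$, the vector $y_0^\circ$ is independent of $\Theta$. So $\|\Theta^\top y_0^\circ\|=o(\eps/\sigma)$ is overwhelming. The same bound then holds throughout $\ball$, for every $z_0$ within $o(1)$ of $y_0^\circ$. For such $z_0$,
\[
\|z_t\|^2=(1+o(1))\Bigl(1+\frac{\eps^2}{\beta\sigma^2}\sum_{s<t}\|z_s\|^2\Bigr),\qquad\text{so}\quad\|z_t\|^2=(1+o(1))e^{8t/\beta L}.
\]
Write $\pi(z)=z/\|z\|$. We have $\pi(z_{t+1})=\pi(\pi(z_t)+\theta_t^\circ)$, and always
\[
\|\pi(z)-\pi(z')\|^2\le\frac{\|z-z'\|^2}{\|z\|\,\|z'\|}.
\]
Applying this at each step, two free paths with the same noise satisfy
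\begin{equation}\label{free}
\|\Delta\pi(z_L)\|\le(\|z_L\|\|z'_L\|)^{-1/2}\|\Delta z_0\|\le\tfrac14\|\Delta z_0\| .
\end{equation}

\subsubsection*{Step 2: the contraction survives the frozen noise.}
By (\ref{orth}) and Gronwall's inequality applied to the squares,
\begin{equation}\label{gron}
\begin{gathered}
X_t=W_t+\sum_{s<t}a_s\theta_s^\circ\ \text{ with }\ |a_s|\le\|X_s\|+a\\
\text{implies}\quad\max_t\|X_t\|\le C(\max_t\|W_t\|+a).
\end{gathered}
\end{equation}
By (\ref{one}), (\ref{cub}) and (\ref{gron}), every trajectory $y$ stays within $o(1)$ of the free path started at $y_0$. This maintains the condition $c\le\|y_t\|\le C$, and with it admissibility.

Take two trajectories, the unprimed one Gaussian. Put
\[
\mathcal D_t=\|\Delta\pi(y_t)\|+|\Delta r_t|,\qquad
\mathcal F=\B\Xi+\Bigl(\sum\|\Delta\theta_s\|^2\Bigr)^{1/2}+\sigma^{-2}\max_s\|\Delta\theta_s\| .
\]
Write (\ref{two}) as $\Delta y_t=\Delta y_0+\sum_{s<t}(\Delta\|y_s\|)\theta_s+W_t$. By (\ref{cub}) and (\ref{rl2}),
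\[
\omega\le2(\mathcal D_0+\mathcal F)+o(1)\B{\Delta y},\qquad\sum\|\Delta(q_sp_s)\|\lesssim\sigma(\B{\Delta y}+\omega).
\]
Thus $\B W\lesssim\sigma(\B{\Delta y}+\mathcal D_0)+\mathcal F$. On the other hand, (\ref{gron}) and (\ref{orth}) give $\B{\Delta y}\lesssim\mathcal D_0+\B W$. Absorbing the small term,
\begin{equation}\label{inblock}
\B{\Delta y}\lesssim\mathcal D_0+\mathcal F,\qquad\B W\le o(1)\mathcal D_0+\tO(\mathcal F).
\end{equation}

Let $z,z'$ be the free paths from $y_0,y_0'$, both driven by the unprimed noise. They stay within $o(1)$ of $y,y'$, and $\max\|\Delta z_t\|\le C\mathcal D_0$ by (\ref{gron}). The identity $\Delta\|y\|=(y+y')\cdot\Delta y/(\|y\|+\|y'\|)$ shows that
\[
\bigl|\Delta\|y_s\|-\Delta\|z_s\|\bigr|\le\|\Delta y_s-\Delta z_s\|+o(1)\mathcal D_0 .
\]
So (\ref{gron}) gives $\|\Delta y_L-\Delta z_L\|\le o(1)\mathcal D_0+\tO(\mathcal F)$. The four endpoints are within $o(1)$ of each other and $\pi$ is smooth there. Hence the same bound holds for $\Delta\pi(y_L)-\Delta\pi(z_L)$. With (\ref{free}) and (\ref{rsup}), we conclude that
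\begin{equation}\label{contr}
\mathcal D_L\le\tfrac12\mathcal D_0+\tO(\mathcal F),\qquad\max_{t\le L}\mathcal D_t\lesssim\mathcal D_0+\mathcal F .
\end{equation}
The second bound comes from (\ref{inblock}), and also holds on initial parts of the block.

\subsubsection*{Step 3: closing the induction.}
For two points of $\ball$, we have $\sum\|\Delta\theta_s\|^2\le4\ln^2N/(\sigma^2N)$. Cauchy--Schwarz gives $\mathcal F\lesssim P^{-1/2}$. For the Gaussian and true networks, (\ref{r}) gives $d_t\lesssim\eps/\sigma$, and (\ref{coup}) gives $\mathcal F\lesssim\eps/\sigma$.

Iterate the first bound of (\ref{contr}) over the completed blocks, and use the second in the current block. This proves (\ref{goal}) for all $t\le N^D$. By (\ref{weak}) and (\ref{r}), both $\|v_t\|_\infty$ and $|r_t-1|$ are $\prec\eps\le N^{-\delta/2}$. Theorem \ref{th2} is proved. \qed

\section{Conclusion and discussion \label{sec7}}

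For $c=1$ and zero overlap, the order parameter equations of \cite{KO,ZC} give the stationary crosstalk variance $\sigma_Z^2=\alpha+U^2\sigma_Z^2$, where $\alpha=P/N$. Hence $U<1$, and the non-retrieval state is linearly stable at every positive loading. For $T<1$ and $\alpha\to0$ one has $\sigma_Z\to\sigma$, and the restoring rate is only $\alpha/2\sigma^2$.

These equations omit the term $bv_\nu^3$ of Lemma \ref{drift}. It is proportional to the gradient of the fourth cumulant $-2\sum_\nu v_\nu^4$ of $\zeta\cdot v$, and it amplifies a typical overlap at a rate of order $1/P$. The two rates are comparable when $P^2$ is of order $N$. Theorem \ref{th1} shows that for $N^\delta\le P\le N^{1/2-\delta}$ the cumulant wins, at every temperature $0<T<1$. The network then ends in the stored sequence itself and not in a mixture of its phases. Theorem \ref{th2} shows that for $N^{1/2+\delta}\le P\le N^{1-\delta}$ the restoring force wins, when $\beta=1+(\ln N)^{-A}$ with $A$ large.

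The restriction on the temperature in Theorem \ref{th2} comes from the logarithms lost in Lemmas \ref{avg}, \ref{couple} and \ref{sew}. We expect the same threshold at every $T<1$. Treating one overlap as a diffusion with the two drifts above suggests a lifetime of roughly $\exp(P^2/8b\sigma^2N)$ for $\sqrt{N\ln N}\ll P\ll N$. This estimate is heuristic. The cases $T=0$ and $c<1$ are not covered by our proofs.

\end{document}
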